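\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{\textbf{Iterated Pre-validation: Information Leakage,\\ State Evolution and Bayes Optimality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-validation turns a large feature set into one predictor that is meant to behave as if it had been trained on other data. We study what happens when two learners, each with its own features, repeatedly exchange $K$-fold pre-validated predictions on the same sample. For arbitrary learners with finitely many outputs, in any dimension, the information that leaks through the feedback is $O(\log n)$ plus a term measuring the conditional dependence of the feature sets. As a result, stable learners on conditionally independent features have the same limiting risk as if every round used a new sample. This state evolution needs no Gaussian design and no correction term. For independent feature sets, a finite link and general priors with continuous learning curves, we then show that the Bayes risk of the pooled data lies between the risks at the extreme fixed points of the recursion. Iterated pre-validation attains the upper end, so it is Bayes optimal whenever the fixed point is unique.
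\end{abstract}

\section{Introduction}
Biomedical studies often record two very different sets of features on each patient, such as gene expression and clinical history. Each set may have a learning method that suits it, while no good method is at hand for their union. \textit{Pre-validation} (Tibshirani and Efron, 2002) addresses this in two steps. A learner for the first set predicts each response without seeing it, and these predictions enter a model for the second set. The idea is that the resulting predictor can be treated like one built in an earlier study.

H\"ofling and Tibshirani (2008) and Shang, Chatterjee, Hastie and Tibshirani (2025) examined this idea for one test statistic, with a linear first stage of fixed dimension. The latter paper also reports benefits in prediction and error estimation, and lists general learners and a theory of the error estimates as open directions. Two basic questions lie behind this work. How close is a pre-validated predictor to an external one when the learner is arbitrary? And how much accuracy is lost by fitting the two feature sets separately?

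A single pass can lose a great deal, because the first learner must treat the signal of the second feature set as noise. The natural remedy is to send the second learner's predictions back and repeat. But this destroys the property on which pre-validation rests. From the second round on, the prediction for a patient depends on that patient's own response, through the predictions made for everyone else.

This paper aims to (1) bound this leakage for arbitrary learners, in finite samples, and so justify the usual error estimate; (2) give the exact limiting risk after any fixed number of rounds, in terms of the two separate learning curves; (3) show that, when the resulting recursion has a unique fixed point, no method with access to the pooled data predicts better. The results cover the regime in which the dimension is proportional to the sample size and no estimator is consistent.

Section~\ref{sec:method} describes the procedure and earlier work. Sections~\ref{sec:leak}, \ref{sec:se} and \ref{sec:bayes} treat the three aims in turn, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendices.

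\section{Iterated Pre-validation}\label{sec:method}
\subsection{Methodology}
Let $(c_i,x_i,z_i)$, $i=1,\dots,n$, be i.i.d.\ rows, collected in arrays $C,X,Z$. The features $x$ and $z$ take values in arbitrary standard Borel spaces. The \textit{shared variable} $c$ takes values in a finite set $\cC$. It could be a class label together with a disease subtype. It need not be fully observed, since a learner may ignore any part of it. We write
\[
\iota=I(x;z\mid c)
\]
for the conditional mutual information of the two feature sets.

Split the rows into $K\ge2$ folds $I_1,\dots,I_K$ of equal size, which stay fixed throughout. The $X$ side and the $Z$ side take turns, and either may begin. Let $w_i$ denote the features of the side whose turn it is. Round $t$ has two steps:
\begin{enumerate}
\item For each fold, train a learner on the other folds, using the predictions received in the previous round as part of the training data.
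\item Apply the fitted predictor to the features of the held-out fold, and send these predictions, called \textit{messages}, to the other side.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Iterated $K$-fold Pre-validation}\label{alg}
\begin{algorithmic}
\State $m^0_i\gets$ a constant, for all $i$
\For{$t$ in $1:T$}
\For{$k$ in $1:K$}
\State $h_{t,k}\gets \mathrm{Learner}_t\big(\{(c_i,w_i,m_i^{t-1})\}_{i\notin I_k}\big)$ \Comment{Omit fold $k$}
\State $m^t_i\gets h_{t,k}(w_i)$ for $i\in I_k$ \Comment{Predict fold $k$}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A learner is any measurable rule that does not depend on the order of its training rows. Random seeds are held fixed. Note that $h_{t,k}$ is a function of $w_i$ alone. Incoming messages are used for training, but are not inputs to the predictor.

\subsection{Related Work}
Shang et al.\ (2025) derive the limiting null law of the pre-validated $t$-statistic for least squares and ridge regression. That law is not normal, so pre-validated and external predictors differ on the $n^{-1/2}$ scale. Fava (2026) studies related cross-fold effects for general cross-fitted estimators. These results concern a single pass, as does classical stacking (Wolpert, 1992).

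Alternating between feature sets is an old idea. It appears in backfitting (Buja, Hastie and Tibshirani, 1989), in cooperative learning (Ding et al., 2022), and in co-training (Blum and Mitchell, 1998), which also uses conditionally independent feature sets. Passing only leave-out information is the turbo principle of coding theory, whose classical analysis relies on locally tree-like graphs (Richardson and Urbanke, 2008).

Our closest predecessors are the state evolution theorems for approximate message passing (Bayati and Montanari, 2011; Berthier, Montanari and Nguyen, 2020; Fletcher et al., 2018). The last two allow general Lipschitz denoisers. All three assume a Gaussian or rotationally invariant matrix and use an Onsager correction. Bao, Han and Xu (2023) analyze such iterations by leave-one-out arguments, and Cui and Lu (2026) treat two successive empirical risk minimizations on the same data. On the side of optimality, Barbier et al.\ (2019) determine the Bayes risk of generalized linear models with i.i.d.\ designs. Reeves (2017) postulates that the limits of a network are determined by curves of its components when these are joined by orthogonally invariant matrices, and proves this for Gaussian networks. Our results assume no linear structure in the features. Exchangeability of the rows takes the place of rotational invariance.

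\section{Information Leakage of Pre-validated Predictors}\label{sec:leak}
Let $U_i$ collect all messages for row $i$ sent by the $X$ side, and $V_i$ all those sent by the $Z$ side. If $\iota=0$ and the $Z$ side used externally trained predictors, then $V$ would be independent of $X$ given $C$. The following theorem says that this nearly survives the feedback. Logarithms are natural.

\begin{theorem}\label{thm:leak}
Run Algorithm~\ref{alg} with arbitrary learners, and suppose that the messages of each round lie in a fixed set of at most $L$ points. Let
\[
\Lambda=2K^T\left\{n\iota+4K|\cC|L^T\log(n+1)\right\}.
\]
Then the following hold, as do the statements with the sides exchanged.
\begin{enumerate}
\item[(a)] $I(X;V\mid C)\le\Lambda$.
\item[(b)] Let $\hat q_{k,c}$ be the empirical law of $V_i$ over the rows $i\in I_k$ with $c_i=c$. There is an array $V^*$ whose rows are independent given $(X,C,\hat q)$, with $V_i^*\sim\hat q_{k,c_i}$ for $i\in I_k$, such that
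\[
\E\,\#\{i:V_i\ne V_i^*\}\le\sqrt{n\Lambda/2}.
\]
\item[(c)] Let $\hat\pi_k$ be the empirical law of $(c_i,U_i,V_i)$ over $I_k$. Let $\pi_k$ be the law of the same triple when the fitted predictors $h_{1,k},\dots,h_{T,k}$ are applied to a new row. Then
\[
\frac1K\sum_{k=1}^K\E\,\TV(\hat\pi_k,\pi_k)\le3\sqrt{\Lambda/n}.
\]
\end{enumerate}
\end{theorem}

No stability, consistency or bound on the dimension is assumed. When $\iota=0$ and $K,L,T,\cC$ are fixed, part (b) says that changing $O(\sqrt{n\log n})$ rows turns everything a learner has received into independent noise given $c$. Part (c) concerns error estimation. For any second-stage model fitted to the messages and any bounded loss, the training error is within $O_P(\sqrt{\log n/n})$ of the test error averaged over folds.

We are free to choose $c$. For a discrete response with $I(x;z\mid y)<\infty$, taking $c$ to be $y$ together with a fine discretization of $x$ makes $\iota$ as small as we like. This is useful when $x$ is low-dimensional.

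The term $n\iota$ cannot be removed. Let $K=2$, let $x=z$ be uniform on $\{1,\dots,n\}$, and let $c$ be an independent fair coin. Let the first learner return the label of the training row with the same feature value, when there is exactly one. Let the second return the message of that row. Then a fraction of about $1/(2e)$ of the rows get their own label back, although it is unpredictable. Some limit on $K$ is also needed. With $K=n$, the learner that outputs the parity of its training labels returns the entire label vector, up to a global flip.

\section{Exact Risk in High Dimensions}\label{sec:se}
\subsection{State Evolution}
Now let the messages be unrounded vectors in $\R^d$. Keep $K,T,d$ and the law $p$ of $c$ fixed, while the features and learners may change with $n$. Let $\kappa_t(\cdot\mid c)$, $0\le t\le T$, be fixed laws on $\R^d$ with finite second moments, where $\kappa_0$ is the point mass at $m^0$.

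A \textit{reference sample} for round $t$ consists of $n$ i.i.d.\ rows $(c_i,w_i,\xi_i)$, where $\xi_i\sim\kappa_{t-1}(\cdot\mid c_i)$ is independent of $w_i$ given $c_i$. This is what the learner would see if the incoming predictor were external. Let $h_\xi$ be its fit with fold $1$ omitted. We write $W_2$ for the quadratic Wasserstein distance and $\E_w$ for an average over new features.

\begin{theorem}\label{thm:se}
Suppose that $\iota\to0$ and that, for every $t\le T$, the following hold in probability on the reference sample:
\begin{enumerate}
\item the law of $(c,h_\xi(w))$ on a new row converges in $W_2$ to $p(c)\kappa_t(\cdot\mid c)$;
\item for every sequence $\eta_n\to0$,
\[
\sup_{\|\xi'-\xi\|^2\le\eta_nn}\Big\{\E_w|h_{\xi'}(w)-h_\xi(w)|^2+\frac1n\sum_{i\in I_1}|h_{\xi'}(w_i)-h_\xi(w_i)|^2\Big\}\to0 .
\]
\end{enumerate}
Then in Algorithm~\ref{alg}, for every $t$ and $k$, the empirical law of $(c_i,m_i^{t-1},m_i^t)$ over $I_k$ converges in $W_2$, in probability, to
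\[
p(c)\;\kappa_{t-1}(\cdot\mid c)\otimes\kappa_t(\cdot\mid c).
\]
So does the law of the same triple on a new row.
\end{theorem}

Both conditions involve one learner on an ordinary i.i.d.\ sample. The first says that it has a limiting performance. The second says that a small change in the incoming messages has a small effect.

The main special case is \textit{pre-validated backfitting}. Let
\[
y=f(x)+g(z)+\epsilon,
\]
where $x,z,\epsilon$ are independent and $\epsilon$ has a fixed law with mean zero and variance $\sigma^2$. Start from $y^0_{PV}=0$. In round $t$, regress $y-y_{PV}^{t-1}$ on $z$ if $t$ is odd and on $x$ if $t$ is even, and let $y^t_{PV}$ be the pre-validated fits. Write $N=n(1-1/K)$.

\begin{corollary}\label{cor}
Suppose that the law of $f(x)$ converges in $W_2$ to $\mu_0$. Suppose that learner $t$, given $N$ i.i.d.\ observations of its own component with independent noise of law $\mathrm{law}(\epsilon)*\mu_{t-1}$, has an estimation error at a new point whose law converges in $W_2$, in probability, to $\mu_t$. Suppose also that it satisfies condition 2 as a function of its responses.

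Then the error of $h_{t,k}$ in pre-validated backfitting has the same limit $\mu_t$. If the $\mu_t$ are centered with variances $r_t$, then for $T\ge2$ the test error of $h_{T-1,k}+h_{T,k}$ and the training error $\frac1n\|y-y^{T-1}_{PV}-y_{PV}^T\|^2$ both converge in probability to $\sigma^2+r_{T-1}+r_T$.
\end{corollary}

If the risks of the two learners are functions $\psi_X,\psi_Z$ of the noise variance, the recursion is
\begin{equation}\label{eq:scalar}
r_1=\psi_Z(\sigma^2+r_0),\qquad r_2=\psi_X(\sigma^2+r_1),\qquad r_3=\psi_Z(\sigma^2+r_2),\quad\dots
\end{equation}
Condition 2 is easy to check for the minimizer of $\frac1{2N}\|r-X\beta\|^2+\frac\lambda2\|\beta\|^2+P(\beta)$, with $\lambda>0$ fixed and $P$ convex. Strong convexity gives $\|\hat\beta-\hat\beta'\|^2\le\|r-r'\|^2/(4\lambda N)$. So it suffices that $\|\E xx^T\|_{op}=O(1)$ and $\|X\|_{op}^2=O_P(n)$.

\subsection{Example: Ridge Regression in Both Steps}
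Let $x$ and $z$ be standard Gaussian vectors of dimension $N/4$, and let $f$ and $g$ be linear with variance one. Optimally tuned ridge regression has limiting risk
\[
\psi(s)=\tfrac12\big\{\sqrt{(3+s)^2+4s}-3-s\big\}
\]
(Dobriban and Wager, 2018). The recursion \eqref{eq:scalar} converges to the positive root $r$ of $2r^2+(2+\sigma^2)r=\sigma^2$. The total $2r$ is exactly the excess risk of optimally tuned ridge regression on the pooled features with $N$ rows. For $\sigma^2=0.01$, the formula gives the following values.
\begin{center}
\begin{tabular}{l|ccccc}
Rounds $T$&2&3&4&6&$\infty$\\\hline
Excess risk $r_{T-1}+r_T$&0.312&0.102&0.039&0.013&0.010
\end{tabular}
\end{center}
The two-stage procedure never revisits its first fit, whose error alone is $r_1=0.238$. Iteration removes the whole cost of fitting the feature sets separately. We now show that this is not special to linear models.

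\section{Bayes Optimality}\label{sec:bayes}
\subsection{Prediction Model}
Let $x$ and $z$ be independent. Each determines the law of a hidden label, and the two labels determine the law of the response:
\[
a\sim p_\theta(\cdot\mid x),\qquad b\sim p_\phi(\cdot\mid z),\qquad y\sim W(\cdot\mid a,b).
\]
The variables $a,b,y$ lie in fixed finite sets $\cA,\cB,\mathcal Y$, and the link $W$ is fixed. The parameters $\theta,\phi$ have independent priors and are independent of the features. The feature laws, the two model families and the priors are known, and may depend on $n$ in any way. With binary variables this includes additive risk models $P(y=1\mid x,z)=f(x)+g(z)$ and multiplicative ones, with real-valued $f$ and $g$.

Let $\Delta_\cA,\Delta_\cB$ be the probability simplices. For $u\in\Delta_\cA$ and $v\in\Delta_\cB$, put $W_{u,v}=\sum_{a,b}u(a)v(b)W(\cdot\mid a,b)$, and let $\cH(u,v)$ be its entropy.

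\begin{assumption}\label{as:link}
All entries of $W$ are positive. The label frequencies $\E_xp_\theta(\cdot\mid x)$ and $\E_zp_\phi(\cdot\mid z)$ converge in probability to vectors $\alpha$ and $\beta$ with positive entries. The maps $u\mapsto W_{u,\beta}$ and $v\mapsto W_{\alpha,v}$ are injective.
\end{assumption}

A single variance no longer describes the quality of a predictor. A \textit{profile} for $b$ is a law $\nu$ on $\Delta_\cB$ with mean $\beta$. It represents a calibrated predictor that reports $\ell\sim\nu$, after which $b\sim\ell$. Profiles $\mu$ for $a$ are defined in the same way. We measure distances between laws on a simplex by the Wasserstein distance $W_1$.

A \textit{$\nu$-row} is an observation for the $X$ side alone, helped by an external predictor with profile $\nu$. To generate it, draw $(x,a)$ from the model, independently draw $\ell\sim\nu$ and $b\sim\ell$, draw $y\sim W(\cdot\mid a,b)$, and report $(x,\ell,y)$. For any data $D$, let
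\[
u_D(x)=\E[p_\theta(\cdot\mid x)\mid D],
\]
and let $\rho^X_D$ be the law of $u_D(x)$ over a new $x$, given $D$. Define $\mu$-rows, $v_D(z)$ and $\rho_D^Z$ for the $Z$ side likewise.

\begin{assumption}\label{as:curve}
There is a continuous map $\Psi_X$ between profiles with the following property. For every $\nu$ and $\zeta>0$ there is $\gamma>0$ such that
\[
P\big\{W_1(\rho^X_D,\Psi_X(\nu))>\zeta\big\}\to0
\]
whenever $D$ consists of between $(1-\gamma)n$ and $(1+\gamma)n$ $\nu$-rows. The same holds on the $Z$ side with a map $\Psi_Z$.
\end{assumption}

In words, each feature set on its own has a limiting learning curve, with no phase transition at this sample size. Nothing is assumed about the pooled problem. The assumption holds, for example, for a factor with $n/\lambda$ equally likely levels and i.i.d.\ effects. There the posterior factorizes over levels, each level has an asymptotically Poisson number of rows, and the law of large numbers applies. Limits of this kind for generalized linear models, away from phase transitions, are the subject of Barbier et al.\ (2019).

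\subsection{Comparison with the Pooled Bayes Risk}
Order profiles by the convex order, so that larger means more informative. The equations
\begin{equation}\label{eq:fp}
\mu=\Psi_X(\nu),\qquad\nu=\Psi_Z(\mu)
\end{equation}
have a least solution $(\mu^-,\nu^-)$ and a greatest solution $(\mu^+,\nu^+)$; see Appendix~\ref{app:prelim}. Define
\[
R(\mu,\nu)=\iint\cH(u,v)\,\mu(du)\,\nu(dv).
\]
Let $R_n^*$ be the smallest expected log loss for a new response that any method can achieve from $n$ pooled rows $(x_i,z_i,y_i)$.

We run Algorithm~\ref{alg} with $K\to\infty$ and $K\le\log n$, discarding fewer than $K$ rows if necessary. The $Z$ side begins, with $m^0=\alpha$. Each learner is a \textit{bagged posterior}, with a tuning integer $j$. On the $X$ side it is defined as follows.
\begin{enumerate}
\item Round the incoming messages to a finite grid, with error at most $j^{-2}$.
\item For a subset $D$ of the $N$ training rows, compute $u_D$ by treating each rounded message as the $\ell$ of a $\nu$-row. The likelihood of a row is $W_{p_\theta(\cdot\mid x),\ell}(y)$.
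\item Average $u_D$ over subsets whose size is uniform on $\{N-\lceil N/j\rceil,\dots,N-1\}$.
\item Round the output to at most $\log n$ points of the simplex, with error tending to zero.
\end{enumerate}
The final prediction is $W_{u,v}$, where $u$ and $v$ are the outputs of the last two predictors of fold $1$. Let $R_{n,T}$ be its expected log loss.

\begin{theorem}\label{thm:bayes}
Under Assumptions~\ref{as:link} and \ref{as:curve}, the grids and tuning integers can be chosen so that
\[
R(\mu^+,\nu^+)\le\liminf_{n\to\infty}R_n^*\le\limsup_{n\to\infty}R^*_n\le\lim_{T\to\infty}\lim_{n\to\infty}R_{n,T}=R(\mu^-,\nu^-).
\]
In particular, if \eqref{eq:fp} has a unique solution, then iterated pre-validation attains the Bayes risk of the pooled data.
\end{theorem}

The difference $R_{n,T}-R_n^*$ is the expected Kullback--Leibler divergence between the pooled posterior prediction and the pre-validated one. Under uniqueness, therefore, the two sides reproduce the pooled prediction itself, although neither sees the other's features. The first inequality holds with or without uniqueness. It bounds the risk of every method by a quantity computed from the two separate problems.

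\section{Discussion}\label{sec:disc}
We have shown that pre-validated predictors act like external ones even when they are fed back into training. This yields the exact risk of the iteration from two separate learning curves, and Bayes optimality when the fixed point is unique.

Several limitations remain. First, the constant in Theorem~\ref{thm:leak} is exponential in $T$ and too large for numerical use. The bound does not cover $K=n$, and it is too coarse to give the null law of a $t$-statistic. Second, our risk formulas need the feature sets to be nearly independent given a finite variable, and Theorem~\ref{thm:bayes} needs them to be independent. Correlation in a number of directions proportional to $n$ is not covered. Last, Theorem~\ref{thm:bayes} takes the two learning maps as given and says nothing about the cost of computing each posterior. When \eqref{eq:fp} has several solutions, it locates the Bayes risk only within an interval.

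\appendix
\section{Proof of Theorem~\ref{thm:leak}}
We use two standard tools. The first is the method of types (Cover and Thomas, 2006, Chapter 11). Sequences of length $s$ over $r$ symbols have at most $(s+1)^r$ empirical laws, called types. The number of sequences of type $\pi$ lies between $(s+1)^{-r}e^{sH(\pi)}$ and $e^{sH(\pi)}$. An i.i.d.\ sample from $q$ has type $\pi$ with probability at most $e^{-s\KL(\pi\|q)}$, so that
\begin{equation}\label{eq:types}
\E\,e^{s\KL(\hat\pi\|q)}\le(s+1)^r .
\end{equation}
The second is the inequality of Marton (1996). Any law $Q$ on $n$ coordinates can be coupled to a product law $P$ so that the expected number of differing coordinates is at most $\sqrt{n\KL(Q\|P)/2}$.

Call $\{i\in I_k:c_i=c\}$ a stratum, and let $n_{k,c}$ be its size. For an array $F$, let $\hat H(F)$ be the sum over strata of $n_{k,c}$ times the entropy of the empirical law of $F_i$ in that stratum. Put
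\[
\Delta=K|\cC|L^T\log(n+1),\qquad B=n\iota+4\Delta .
\]
With $U,V$ denoting the messages through round $t$, let $\hat I_t=\hat H(U)+\hat H(V)-\hat H(U,V)$ and $J_t=\E\hat I_t$. Thus $J_0=0$.

\medskip\noindent\textit{Step 1: leakage is controlled by $J_t$.}
Given $C$, permuting rows within strata preserves the law of the data. It leaves every fitted predictor unchanged and permutes the messages. Hence $(U,V)$ is uniform on each type class, and
\[
H(U,V\mid C)\ge\E\hat H(U,V)-\Delta .
\]
Counting types also gives $H(U\mid C)\le\E\hat H(U)+\Delta$, and the same for $V$.

Now $U$ is a function of $(X,C,V)$, and $V$ is a function of $(Z,C,U)$. Expanding $I(X;Z,U,V\mid C)$ in two ways, as in the analysis of interactive communication (Csisz\'ar and Narayan, 2008), gives
\[
0\le I(X;Z\mid C,U,V)=n\iota+H(V\mid X,C)+H(U\mid Z,C)-H(U,V\mid C).
\]
Since $H(U\mid Z,C)\le H(U\mid C)$, these bounds combine to give
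\begin{equation}\label{eq:step1}
\E\hat H(V)-H(V\mid X,C)\le J_t+n\iota+2\Delta,\qquad I(X;V\mid C)\le J_t+n\iota+3\Delta .
\end{equation}

\noindent\textit{Step 2: $J_{t+1}$ is controlled by the leakage.}
Suppose that the $X$ side speaks in round $t+1$, and include its new messages in $U$. Its predictors for fold $k$ are functions of $C$, $V$ and the features $X_{-k}$ outside that fold. Let $q_{k,c}$ be the law of their joint output on a new row, given $c$. Divide fold $k$ into groups according to the value of $(c_i,V_i)$. Let $G_k$ be the sum over groups of the group size times $\KL(\text{empirical law of }U_i\,\|\,q_{k,c})$. This is a function of $(X,C,V)$, and
\[
\sum_kG_k=\hat I_{t+1}+D_U,\qquad D_U=\sum_{k,c}n_{k,c}\,\KL(\text{empirical law of $U_i$ in the stratum}\,\|\,q_{k,c}).
\]
Let $P_0$ keep the laws of $(X,C)$ and $(V,C)$ but make $X$ and $V$ independent given $C$. Under $P_0$, given $(C,V,X_{-k})$, the $U_i$ in fold $k$ are independent with laws $q_{k,c_i}$. So \eqref{eq:types} gives $\E_0e^{G_k}\le e^{\Delta/K}$. We now apply the Donsker--Varadhan inequality $\E G\le\KL(P\|P_0)+\log\E_0e^G$, as Russo and Zou (2016) do in adaptive data analysis. Since $\KL(P\|P_0)=I(X;V\mid C)$,
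\begin{equation}\label{eq:step2}
J_{t+1}+\E D_U\le K\,I(X;V\mid C)+\Delta\le K(J_t+B).
\end{equation}
The same holds when the $Z$ side speaks, with $q'_{k,c}$ and $D_V$ defined analogously. By induction, $J_t+B\le B(1+K+\dots+K^t)\le\Lambda$ for $t\le T$. The right side of \eqref{eq:step2} is also at most $\Lambda$ for $t<T$.

\medskip\noindent\textit{Step 3: conclusions.}
Part (a) follows from \eqref{eq:step1}. For (b), the expected divergence of the law of $V$ given $(X,C,\hat q)$ from the product of the $\hat q_{k,c_i}$ equals
\[
\E\hat H(V)-H(V\mid X,C,\hat q)\le\E\hat H(V)-H(V\mid X,C)+\Delta\le\Lambda .
\]
Apply Marton's inequality conditionally, and then Jensen's inequality.

For (c), let $\tilde\pi_k=\hat\pi_k(c)\,q_{k,c}\otimes q'_{k,c}$. Then
\[
\frac nK\sum_k\KL(\hat\pi_k\|\tilde\pi_k)=\hat I_T+D_U+D_V .
\]
This has mean at most $2\Lambda$, by \eqref{eq:step2} for the last two rounds. By Pinsker's inequality, the average of $\E\,\TV(\hat\pi_k,\tilde\pi_k)$ is at most $\sqrt{\Lambda/n}$. Replacing $\hat\pi_k(c)$ by the true law of $c$ costs at most $\frac12\sqrt{K|\cC|/n}$ in expectation. The resulting law is within $\sqrt{\iota/2}$ of $\pi_k$, by data processing and Pinsker's inequality. Both terms are at most $\sqrt{\Lambda/n}$. \qed

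\section{Proof of Theorem~\ref{thm:se} and Corollary~\ref{cor}}
We first turn Theorem~\ref{thm:leak}(b) into a coupling with a reference sample.

\begin{lemma}\label{lem:couple}
Consider a sequence of runs with $\cC$ fixed and $\Lambda=o(n)$, whose last messages $m_i\in\R^d$ go to the $X$ side. Suppose that the empirical law of $(c_i,m_i)$ over $I_1$ converges weakly, in probability, to $p(c)\kappa(\cdot\mid c)$. Then there are $\xi_i\sim\kappa(\cdot\mid c_i)$, independent given $(X,C)$, such that
\[
\frac1n\sum_i\min(1,|m_i-\xi_i|)\xrightarrow{P}0 .
\]
If the rows are i.i.d.\ given a random parameter, the same holds with that parameter added to the conditioning.
\end{lemma}
\begin{proof}
Let $m_i^*$ be the last component of $V_i^*$. It differs from $m_i$ in $o_P(n)$ rows. Given $(X,C,\hat q)$, couple each $m_i^*$ to a variable $\xi_i\sim\kappa(\cdot\mid c_i)$, optimally for the cost $\min(1,|\cdot|)$ and independently over $i$. The mean cost per row is a weighted average, over strata, of the transport distance between the empirical law of the messages and $\kappa(\cdot\mid c)$. The folds are exchangeable, so its expectation tends to zero. With a random parameter, carry out the construction conditionally on it.
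\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
Choose rounding maps $[\cdot]$ with at most $\log n$ values, such that $|[u]|\le|u|$ and $[u]\to u$ uniformly on bounded sets. On the same data, run a second copy of the algorithm in which every output is rounded, and call its messages $\tilde m^t$. This copy has $\Lambda=o(n)$. We show by induction that
\begin{enumerate}
\item[(i)] on each fold, the empirical law of $(c_i,\tilde m_i^t)$ converges in $W_2$ to $p\kappa_t$, in probability;
\item[(ii)] $\|\tilde m^t-m^t\|^2=o_P(n)$.
\end{enumerate}
Both are trivial for $t=0$. Assume them for $t-1$. Lemma~\ref{lem:couple} gives a reference sample $(c_i,w_i,\xi_i)$. The empirical laws of $\tilde m^{t-1}$ and $\xi$ converge in $W_2$, so their squares are uniformly integrable in probability. The conclusion of the lemma therefore improves to $\|\tilde m^{t-1}-\xi\|^2=o_P(n)$. By (ii), the same holds for $m^{t-1}$.

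The reference fit that omits fold $k$ is independent of that fold. By condition 1 and the law of large numbers, its outputs on the fold, paired with $c_i$, have an empirical law converging in $W_2$ to $p\kappa_t$. By condition 2, the fits trained on $m^{t-1}$ and on $\tilde m^{t-1}$ are within $o_P(1)$ of it in mean square, both on the fold and on a new row. Rounding adds another $o_P(1)$, by uniform integrability. This proves (i) and (ii). It also proves convergence of the law of $(c,h_{t,k}(w))$ on a new row, for both copies.

On a new row, consecutive messages are functions of different feature sets. Their joint law with $c$ is thus within $\sqrt{\iota/2}$ in total variation of the conditional product, and it converges weakly to the stated limit. Theorem~\ref{thm:leak}(c) transfers this to the empirical law of the rounded copy, and (ii) transfers it to the original. Second moments converge, so the convergence holds in $W_2$.
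\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $c$ constant and let the features of the $Z$ side be $(z,\epsilon)$, so that $\iota=0$. For the analysis, let the $X$ side send $f(x)-h(x)$ and the $Z$ side send $\epsilon+g(z)-h(z)$, where $h$ is the current fit. Add an initial round in which the $X$ side sends $f(x)$. On receiving $m$, the $X$ side trains on $f(x)+m$ and the $Z$ side trains on $g(z)+\epsilon+m$. These are exactly the responses used in backfitting, and the final residual is the sum of the last two messages. Now apply Theorem~\ref{thm:se}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bayes}}
\subsection{Preliminaries}\label{app:prelim}
We write $\rho(\chi)=\int\chi\,d\rho$, and $A$ for constants that depend only on $W,\alpha,\beta$. Statements about the $X$ side have obvious counterparts on the $Z$ side. By Jensen's inequality and Assumption~\ref{as:link}, every profile $\nu$ satisfies
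\begin{equation}\label{eq:ident}
|u-u'|^2\le A\int|W_{u,\ell}-W_{u',\ell}|^2\,\nu(d\ell).
\end{equation}

If $\nu\preceq\nu'$ in convex order, there is a coupling with $\E[\ell'\mid\ell]=\ell$ (Strassen, 1965). So a $\nu$-row can be simulated from a $\nu'$-row. Jensen's inequality for posterior means then gives $\Psi_X(\nu)\preceq\Psi_X(\nu')$. The least profile is the point mass at the mean, and the greatest, $\top$, is carried by the vertices. Iterating $\Psi_X,\Psi_Z$ from either extreme gives monotone sequences. These converge, because differences of continuous convex functions are dense among continuous functions. By continuity and monotonicity, the limits are the least and greatest solutions of \eqref{eq:fp}.

Let $D_s$ denote the first $s$ of a sequence of $\nu$-rows. Since $u_{D_s}(x)$ is a martingale, for $s\le s'$
\begin{equation}\label{eq:mart}
\E|u_{D_{s'}}(x)-u_{D_s}(x)|^2=\E\rho^X_{D_{s'}}(|\cdot|^2)-\E\rho^X_{D_s}(|\cdot|^2).
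\end{equation}
By Assumption~\ref{as:curve}, this is arbitrarily small when $s/n$ and $s'/n$ are close to $1$ and $n$ is large.

A \textit{tilt} is a prior $Q$ for $(\theta,\phi)$ whose density with respect to the product prior $P$ is at most a constant $\tau$ not depending on $n$. The next lemma shows that a little side information changes the posterior only a little.

\begin{lemma}\label{lem:side}
Let $G$ be independent of the sequence of $\nu$-rows under $P$, and let $S$ take at most $e^\omega$ values. Suppose that, given $(\theta,\phi)$, the rows after the $N$th are independent of $(D_N,G,S)$. Let $u^Q$ denote posterior means under a tilt $Q$, and $u$ those under $P$. Then
\[
\sum_{s\ge N}\E_Q\big|u^Q_{D_s,G,S}(x)-u_{D_s}(x)\big|^2\le A(\omega+\log\tau).
\]
\end{lemma}
\begin{proof}
Let $D^+$ consist of rows $N+1,\dots,N'$. Then
\[
\E_Q\KL\big(Q_{D^+|D_N,G,S}\,\|\,P_{D^+|D_N}\big)=I_Q(D^+;S\mid D_N,G)+\E_Q\KL\big(Q_{D^+|D_N,G}\,\|\,P_{D^+|D_N,G}\big),
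\]
which is at most $\omega+\log\tau$. By the chain rule, the left side is the sum over $N\le s<N'$ of the expected divergences between $W_{u^Q,\ell}$ and $W_{u,\ell}$. Apply Pinsker's inequality and \eqref{eq:ident}, and let $N'\to\infty$.
\end{proof}

\subsection{Risk of Iterated Pre-validation}
We need the bagged posterior to tolerate data-dependent edits. The proof uses the Hellinger martingale from posterior consistency theory (Walker, 2004). Averaging over sample sizes follows Yang and Barron (1999). An \textit{edit} applies a fixed map $(\ell_i,y_i)\mapsto(\ell_i',y_i')$ to each row $i$.

\begin{lemma}\label{lem:edit}
Let $\cG$ be a finite set of edits of $N$ $\nu$-rows, each of which always satisfies $\sum_i(|\ell_i-\ell'_i|+1\{y_i\ne y_i'\})\le\omega$. Let $u_s$ and $u^g_s$ be the posterior means from the first $s$ original and edited rows. Then
\[
\E\max_{g\in\cG}\sum_{s<N}\E_x|u^g_s(x)-u_s(x)|^2\le A(\omega+\log|\cG|).
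\]
\end{lemma}
\begin{proof}
Let $p_s=W_{u_s(x_{s+1}),\ell_{s+1}}(y_{s+1})$, and define $p^g_s$ by replacing $u_s$ with $u_s^g$. Then $\prod_sp_s$ is the marginal likelihood of the original rows. As $W$ is positive, uniformly in $u$,
\[
|\log W_{u,\ell}(y)-\log W_{u,\ell'}(y')|\le A(|\ell-\ell'|+1\{y\ne y'\}).
\]
Hence $\prod_sp_s$ and $\prod_sp^g_s$ are both within a factor $e^{A\omega}$ of the marginal likelihood of the edited rows.

Let $d^g_s=1-\E[\sqrt{p^g_s/p_s}\mid D_s]$. This is a mean squared Hellinger distance, so \eqref{eq:ident} gives $\E_x|u_s^g-u_s|^2\le Ad_s^g$. Since $(1-d)e^d\le1$, the product $M^g=\prod_se^{d^g_s}\sqrt{p_s^g/p_s}$ has mean at most one. Finally, $\sum_sd^g_s\le A\omega+\log M^g$ and $\E\max_g\log M^g\le\log|\cG|$.
\end{proof}

Let $\mu_0$ be the point mass at $\alpha$, and put $\nu_1=\Psi_Z(\mu_0)$, $\mu_2=\Psi_X(\nu_1)$, and so on. We claim that the rounds can be tuned one after another so that the following holds for every $t$.

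\begin{quote}
Given the parameters and data, the joint law of the output of $h_{t,1}$ and the corresponding hidden label on a new row converges weakly, in probability, to the law of the calibrated predictor with the $t$th profile.
\end{quote}

This holds for $t=0$ by Assumption~\ref{as:link}. Suppose it holds for a round of the $Z$ side, with profile $\nu$. The other case is symmetric.

\medskip\noindent\textit{Step 1: coupling with $\nu$-rows.}
Condition on $(\theta,\phi)$ and take $c=(a,b,y)$. Then $\iota=0$ and $\Lambda=o(n)$. By Theorem~\ref{thm:leak}(c), the hypothesis of Lemma~\ref{lem:couple} holds with $\kappa(d\ell\mid c)=\ell(b)\nu(d\ell)/\beta(b)$. The resulting rows $(x_i,\xi_i,y_i)$ are generated like $\nu$-rows, except that $b_i$ has law $\E_zp_\phi(\cdot\mid z)$ in place of $\beta$. By a maximal coupling, we may change $(\xi_i,y_i)$ in $o_P(n)$ rows and obtain exact $\nu$-rows. Let $D$ be those outside fold $1$.

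\medskip\noindent\textit{Step 2: the learner approximates $u_D$.}
Fix $j$, and choose the input grid so that its cell boundaries are $\nu$-null. The rounded actual training set then differs from the rounded version of $D$ in $o_P(n)$ rows. Choose $\eta_n\to0$ so that this number is at most $\eta_nn$ with probability tending to one.

Let $\cG$ consist of the edits that round every $\ell_i$ and then overwrite $(\ell_i,y_i)$ in at most $\eta_nn$ rows, using grid values. Then $\log|\cG|=o(n)$, and we may take $\omega=N/j^2+3\eta_nn$. Apply Lemma~\ref{lem:edit} to each ordering of the rows, and average over orderings and over the last $\lceil N/j\rceil$ values of $s$. This shows that the bagged posteriors from the actual rows and from $D$ differ by at most $A/j+o(1)$ in mean square. By \eqref{eq:mart}, the latter is close to $u_D$ for large $j$. Letting $j\to\infty$ slowly enough gives
\[
\E|h_{t+1,1}(x)-u_D(x)|^2\to0 .
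\]
Since $N/n\to1$, we also have $\rho_D^X\to\Psi_X(\nu)$ in probability.

\medskip\noindent\textit{Step 3: calibration given $\theta$.}
For a continuous function $\chi$, let
\[
F=\E_x\big[\chi(u_D(x))\{p_\theta(\cdot\mid x)-u_D(x)\}\big].
\]
It remains to show that $F\to0$ in probability. Extend $D=D_N$ by new $\nu$-rows, and let $S$ be $F$ rounded to precision $1/n$. By Lemma~\ref{lem:side} with $\omega=O(\log n)$ and by \eqref{eq:mart}, there is $s\in[N,N+\sqrt n]$ with $\E|u_{D_s,S}(x)-u_D(x)|^2\to0$. Thus
\[
F=\E[F\mid D_s,S]+O(1/n)=\E_x\big[\chi(u_D)(u_{D_s,S}-u_D)\big]+O(1/n)\xrightarrow{P}0 .
\]
This proves the claim.

\medskip
Given the parameters, $(x,a)$ and $(z,b)$ are independent on a new row. The log loss is bounded and continuous, so $R_{n,T}$ converges to $R$ evaluated at the last two profiles. As $T\to\infty$, this tends to $R(\mu^-,\nu^-)$. Since $R_n^*\le R_{n,T}$, only the first inequality of the theorem remains.

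\subsection{Lower Bound for the Pooled Bayes Risk}
We replace pooled rows one at a time by separate rows for the two sides, and show that each replacement helps. This kind of interpolation, together with the revealing of a few labels, is familiar from sparse graphical models (Montanari, 2008; Coja-Oghlan et al., 2018). The comparison that we propagate is a form of the less noisy order of K\"orner and Marton (1977).

Fix $\varepsilon\in(0,1)$, and write $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\top$. In this subsection, let
\[
\mu_0=\top,\quad\nu_0=\top,\qquad\mu_{t+1}=\Psi_X(\nu_t)^\varepsilon,\quad\nu_{t+1}=\Psi_Z(\mu_t)^\varepsilon .
\]
Both sequences decrease in convex order. We use three kinds of rows, all independent given $(\theta,\phi)$:
\begin{itemize}
\item a \textit{joint row} is a pooled observation $(x,z,y)$;
\item a \textit{split row of level $s$} is a $\nu_s$-row together with a $\mu_s$-row;
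\item a \textit{side row} is $(x,o)$ or $(z,o)$, where $o$ is the output of a finite channel applied to the hidden label. It is \textit{labeled} if $o$ is the label itself.
\end{itemize}
We call the variables $x,z,\ell$ features and the variables $y,o$ outputs. Features are independent of the parameters. Let $\cD_t(\delta)$ be the class of data sets with at most $n$ rows that are joint or split of level at least $t$, and at most $\delta n$ side rows.

A \textit{test function} on $\Delta_\cA$ has the form $\chi(\ell)=H(o'\mid o)$, where $a\sim\ell$ and $(o,o')$ is the output of a fixed finite channel applied to $a$. It is continuous and concave.

\begin{proposition}\label{prop}
For each $t$ there is $\delta_t>0$ with the following property. Take any sequence of tilts, any sequence $D\in\cD_t(\delta_t)$ whose output alphabets have bounded size, and any test function $\chi$. With posteriors and probabilities computed under the tilt,
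\begin{equation}\label{eq:ceiling}
\big(\mu_t(\chi)-\rho^X_D(\chi)\big)_+\xrightarrow{P}0 .
\end{equation}
The same holds for $\nu_t$ and $\rho_D^Z$.
\end{proposition}

Since the sequences are arbitrary, the convergence is uniform once the bounds on densities and alphabets are fixed. The proof needs two lemmas.

\begin{lemma}\label{lem:concave}
Every law $\mu$ on a simplex has a neighborhood in which $\rho(\varphi)\ge(1-\varepsilon)\mu(\varphi)$ for all nonnegative continuous concave $\varphi$.
\end{lemma}
\begin{proof}
Let $k(\ell',\ell)=\min_{a:\ell(a)>0}\ell'(a)/\ell(a)\in[0,1]$. Then $\ell'$ is a mixture with weight $k$ on $\ell$, so $\varphi(\ell')\ge k(\ell',\ell)\varphi(\ell)$. Integrate this against $\mu$ over those $\ell'$ with the same support as $\ell$. There are finitely many supports, so $\varphi(\ell)\le A_\mu\,\mu(\varphi)$ for $\mu$-almost every $\ell$, where $A_\mu$ does not depend on $\varphi$. If $\rho_j\to\mu$, couple $\ell_j\sim\rho_j$ and $\ell\sim\mu$ so that $\ell_j\to\ell$ almost surely. Then $k(\ell_j,\ell)\to1$, and
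\[
\rho_j(\varphi)\ge\mu(\varphi)\big\{1-A_\mu\,\E[1-k(\ell_j,\ell)]\big\}.\qedhere
\]
\end{proof}

To \textit{pin} a data set, add $r$ fully labeled observations $(x,a,z,b)$, where $r$ is uniform on $\{0,\dots,\lfloor\sqrt n\rfloor-1\}$. Each of them counts as two side rows.

\begin{lemma}[Pinning; Montanari, 2008]\label{lem:pin}
Let $E$ be a pinned data set, under any prior. Let each of $\psi,\psi'$ be an entry of $p_\theta(\cdot\mid x)$ or $p_\phi(\cdot\mid z)$, evaluated at independent new features. Then, with the covariance taken over the posterior,
\[
\E|\mathrm{Cov}(\psi,\psi'\mid E)|\le An^{-1/4}.
\]
\end{lemma}
\begin{proof}
Consider the mutual information between the labels of a new observation and those of pin $r+1$, given the original data, the first $r$ pins and all features. By the chain rule, its sum over $r$ is at most $\log(|\cA||\cB|)$. Average over $r$ and apply Pinsker's inequality.
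\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Under every tilt, the mean of $\rho_D^X$ tends to $\alpha$ in probability. A concave function lies above the linear function that agrees with it at the vertices. This proves the case $t=0$, with $\delta_0=1$.

Assume the statement for $t$. Let $\delta\le\delta_t/3$ be small, as specified in Step 2, and let $D\in\cD_{t+1}(\delta)$. Fix a test function $\chi$. Draw $M=\lfloor\delta n\rfloor$ new rows $(x_i,o_i,o_i')$ from its channel, and write $O=(x_i,o_i)_{i\le M}$ and $O'=(o'_i)_{i\le M}$. Steps 1 and 2 show that, under every tilt,
\begin{equation}\label{eq:ent}
H(O'\mid O,D)\ge M\mu_{t+1}(\chi)-o(n).
\end{equation}

\noindent\textit{Step 1: replacing a joint row.}
Pin the data, which can only lower the left side of \eqref{eq:ent}. Then replace the joint rows one at a time by split rows of level $t$. Consider one replacement. Let $E_0$ be all the other data, including $O$ and the pins, and let $E_1=(E_0,O')$. Both are pinned, and both lie in $\cD_t(\delta_t)$ for large $n$. We show that, uniformly over replacements,
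\begin{equation}\label{eq:swap}
I(O';\text{joint row}\mid E_0)\le I(O';\text{split row}\mid E_0)+o(1).
\end{equation}
Let $u_0,v_0$ and $u_1,v_1$ be the posterior means under $E_0$ and $E_1$. Define
\[
\Gamma_X(\ell)=\E_z[\cH(\ell,v_0(z))-\cH(\ell,v_1(z))],\qquad\Gamma_Z(\ell)=\E_x[\cH(u_0(x),\ell)-\cH(u_1(x),\ell)].
\]
Each information in \eqref{eq:swap} is the entropy of the row's outputs given its features and $E_0$, minus the same given $E_1$. By Lemma~\ref{lem:pin}, the labels attached to $x$ and $z$ are asymptotically independent under both posteriors. Since entropy is uniformly continuous,
\begin{align*}
I(O';\text{joint row}\mid E_0)&=\E[\cH(u_0,v_0)-\cH(u_1,v_1)]+o(1)\\
&=\E[\rho^X_{E_1}(\Gamma_X)+\rho^Z_{E_0}(\Gamma_Z)]+o(1),\\
I(O';\text{split row}\mid E_0)&=\E[\mu_t(\Gamma_X)+\nu_t(\Gamma_Z)]+o(1).
\end{align*}
We prove that $\rho^X_{E_1}(\Gamma_X)\le\mu_t(\Gamma_X)+o_P(1)$. The term with $\Gamma_Z$ is treated in the same way, and both are bounded.

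Let $\mathcal F$ be the class of functions $\ell\mapsto I(y;S_1\mid S_0)$, where $a\sim\ell$ is independent of an arbitrary finite-valued triple $(b,S_0,S_1)$ and $y\sim W(\cdot\mid a,b)$. Such a function equals $H(S_1\mid S_0)-H(S_1\mid y,S_0)$, so it is a constant minus a test function. It also equals
\[
\E[\cH(\ell,\tilde v_0)-\cH(\ell,\tilde v_1)],\qquad\tilde v_0=P(b=\cdot\mid S_0),\quad\tilde v_1=P(b=\cdot\mid S_0,S_1).
\]
Hence $\mathcal F$ is bounded and equicontinuous, and has finite nets in the supremum norm. The induction hypothesis therefore gives
\begin{equation}\label{eq:unif}
\sup_{\Gamma\in\mathcal F}\{\rho^X_{E_1}(\Gamma)-\mu_t(\Gamma)\}\le o_P(1).
\end{equation}

It remains to show that $\Gamma_X$ is close to $\mathcal F$. Partition $\Delta_\cB$ into finitely many cells of diameter at most $\eta$. Given $E_1$, draw a new $z$ and $b\sim v_1(z)$, and let $S_0,S_1$ be the cells containing $v_0(z),v_1(z)$. Then $|\tilde v_1-v_1|\le\eta$, and
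\[
\E_z|\tilde v_0-v_0|\le\eta+\sum_{\text{cells }J}\big|\E_z[(v_1-v_0)1\{v_0\in J\}]\big| .
\]
Each vector in the sum is the conditional expectation, given $E_1$, of
\[
\E_z\big[\{p_\phi(\cdot\mid z)-v_0(z)\}1\{v_0(z)\in J\}\big].
\]
The latter has mean zero given $E_0$, and its second moment is $O(n^{-1/4})$ by Lemma~\ref{lem:pin}. As $\eta$ is arbitrary, the uniform distance from $\Gamma_X$ to $\mathcal F$ is $o_P(1)$. With \eqref{eq:unif}, this proves \eqref{eq:swap}. All the replacements together thus raise the conditional entropy of $O'$ by at most $o(n)$.

\medskip\noindent\textit{Step 2: the split data.}
We may now improve the data freely, since this lowers the entropy. Raise every split row to level $t$, and add split rows until there are $n$. By the chain rule, the entropy of $O'$ is at least the sum over $i$ of the entropy of $o_i'$ given everything else. In the $i$th term, reveal the labels of all side rows and of the other $M-1$ test rows. Also add $\nu_t$-rows until the $X$ side has $s\ge n$ of them. Call the resulting data $D^*$; its law does not depend on $i$. We obtain
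\[
H(O'\mid O,D)\ge M\bar\rho(\chi)-o(n),\qquad\bar\rho=\E\rho^X_{D^*}.
\]

Choose $\zeta$ so that Lemma~\ref{lem:concave} applies within distance $3\zeta$ of $\Psi_X(\nu_t)$, and take $\gamma$ from Assumption~\ref{as:curve}. Apply Lemma~\ref{lem:side} with $N=n$. Here $S$ consists of the at most $3\delta n$ revealed labels, and $G$ consists of their features and the $\mu_t$-rows. For some $s\in[n,(1+\gamma)n]$, the tilted posterior mean given $D^*$ is then within $A\delta/\gamma+o(1)$, in mean square, of the untilted $u_{D_s}$.

Choose $\delta$ so that $A\delta/\gamma<\zeta^2$, and likewise on the $Z$ side. This choice depends on neither the tilt nor $\chi$. Events of vanishing probability under the product prior also have vanishing probability under a tilt, so $W_1(\bar\rho,\Psi_X(\nu_t))\le2\zeta+o(1)$. Write $\chi=\varphi+\text{linear}$, with $\varphi\ge0$ vanishing at the vertices. Lemma~\ref{lem:concave} gives
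\[
\bar\rho(\varphi)\ge(1-\varepsilon)\Psi_X(\nu_t)(\varphi)=\mu_{t+1}(\varphi).
\]
The mean of $\bar\rho$ tends to $\alpha$, so \eqref{eq:ent} follows.

\medskip\noindent\textit{Step 3: from expectation to probability.}
Fix a tilt $Q$. Let $F=-\log Q(O'\mid O,D)$ and $\bar F=\E[F\mid\theta,\phi]$. The variable $F$ is a difference of two log marginal likelihoods of outputs given features. Deleting a row changes either one by the log predictive probability of that row's output. This has bounded second moment, because $\sum_oq(o)\log^2q(o)$ is bounded over probability vectors $q$ on a bounded alphabet. The Efron--Stein inequality, applied given $(\theta,\phi)$, yields $\E(F-\bar F)^2=O(n)$.

Suppose that for some $\eta>0$ the event $\Omega=\{\bar F<M\mu_{t+1}(\chi)-\eta n\}$ has probability at least $\eta$ along a subsequence. It depends only on $(\theta,\phi)$, so conditioning on it gives another tilt. Cross entropy is at least entropy, so \eqref{eq:ent} for this new tilt gives
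\[
M\mu_{t+1}(\chi)-\eta n\ge\E[F\mid\Omega]\ge M\mu_{t+1}(\chi)-o(n),
\]
a contradiction. As $\bar F\ge0$, it follows that $\E(M\mu_{t+1}(\chi)-F)_+=o(n)$.

Subadditivity of entropy gives $\E[F\mid D]\le M\rho_D^X(\chi)$. By Jensen's inequality, $\E(\mu_{t+1}(\chi)-\rho_D^X(\chi))_+\to0$. This is \eqref{eq:ceiling} for $t+1$, with $\delta_{t+1}=\delta$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:bayes}. Let $D$ consist of the $n$ pooled rows, pinned. By Lemma~\ref{lem:pin},
\[
R_n^*\ge H(y\mid x,z,D)=\E R(\rho^X_D,\rho_D^Z)+o(1).
\]
The functions $\cH(\cdot,v)$ are test functions, with $o$ constant and $o'=y$, and they form an equicontinuous family. The same is true of the functions $\cH(u,\cdot)$. Applying Proposition~\ref{prop} on each side in turn gives $\liminf R_n^*\ge R(\mu_t,\nu_t)$. Let $\varepsilon\to0$, using the continuity of $\Psi_X$ and $\Psi_Z$, and then let $t\to\infty$. The right side tends to $R(\mu^+,\nu^+)$. \qed

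\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bao, Z., Han, Q. and Xu, X. (2023). A leave-one-out approach to approximate message passing. arXiv:2312.05911.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \textit{PNAS} 116.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \textit{IEEE Trans. Inform. Theory} 57.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. \textit{Inf. Inference} 9.

Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. \textit{COLT}.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \textit{Ann. Statist.} 17.

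Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborov\'a, L. (2018). Information-theoretic thresholds from the cavity method. \textit{Adv. Math.} 333.

Cover, T. and Thomas, J. (2006). \textit{Elements of Information Theory}, 2nd ed. Wiley.

Csisz\'ar, I. and Narayan, P. (2008). Secrecy capacities for multiterminal channel models. \textit{IEEE Trans. Inform. Theory} 54.

Cui, H. and Lu, Y. M. (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.

Ding, D. Y., Li, S., Narasimhan, B. and Tibshirani, R. (2022). Cooperative learning for multiview analysis. \textit{PNAS} 119.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \textit{Ann. Statist.} 46.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

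Fletcher, A. K. et al. (2018). Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. arXiv:1806.10466.

H\"ofling, H. and Tibshirani, R. (2008). A study of pre-validation. \textit{Ann. Appl. Stat.} 2.

K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \textit{Topics in Information Theory}. North-Holland.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \textit{Ann. Probab.} 24.

Montanari, A. (2008). Estimating random variables from random sparse observations. \textit{Eur. Trans. Telecommun.} 19.

Reeves, G. (2017). Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580.

Richardson, T. and Urbanke, R. (2008). \textit{Modern Coding Theory}. Cambridge University Press.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \textit{AISTATS}.

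Shang, J., Chatterjee, S., Hastie, T. and Tibshirani, R. (2025). Pre-validation revisited. arXiv:2505.14985.

Strassen, V. (1965). The existence of probability measures with given marginals. \textit{Ann. Math. Statist.} 36.

Tibshirani, R. and Efron, B. (2002). Pre-validation and inference in microarrays. \textit{Stat. Appl. Genet. Mol. Biol.} 1.

Walker, S. (2004). New approaches to Bayesian consistency. \textit{Ann. Statist.} 32.

Wolpert, D. (1992). Stacked generalization. \textit{Neural Networks} 5.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \textit{Ann. Statist.} 27.
\par\endgroup

\end{document}
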